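# The Limits of Client-level Momentum: How Long Client Drift Survives Broadcast Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCM (Xu et al., 2021) corrects the local steps of stateless, randomly sampled clients with a vector broadcast by the server. We study how much any such correction can achieve when the client losses differ only by linear terms. We allow a randomized server, any number of local steps, and any linear local rule whose *cancellation ratio* is at most $\Lambda$. FedCM has $\Lambda=1$, and exact control variates have $\Lambda=\infty$.

For convex losses in high dimension, the error after $T$ rounds is $\Omega(\min\{LD/T^2,\ \sigma_g\sqrt D/(\Lambda T)\})$. This rate is attained when the numbers of local steps and of participants are large. Suppose that $N$ clients participate independently, $S$ per round on average. If the server sees only sums and $S(1-S/N)$ is at least polylogarithmic, the lower bound lasts for $N/\mathrm{polylog}\,N$ rounds. If it sees individual updates and broadcasts a constant number of vectors, the bound lasts for order $N/S$ rounds. Both horizons are sharp up to logarithms. We also prove strongly convex and non-convex versions.

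## 1 Introduction

Local steps save communication in federated learning, but they pull each client toward the minimizer of its own loss. Control variates counter this client drift by subtracting one of the client's own gradients. FedCM (Xu et al., 2021) instead adds the same momentum vector to the local steps of every client. Its authors argue that this handles two difficulties at once, and each argument raises a question.

**Client Heterogeneity.** Xu et al. explain FedCM through an approximation in which the momentum acts as a partial control variate. They also argue that stateless clients need extra information from the server to remove local bias. Is such information enough? A server could send much more than momentum. For example, it could estimate the bias of a particular client and broadcast its negative.

**Limited Participation.** The guarantee for FedCM contains no factor $N/S$, unlike that of SCAFFOLD. But sampling also gives the server information, because comparing different cohorts gradually reveals individual clients. How many rounds pass before a broadcast can exploit this?

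We study both questions for clients whose losses differ by linear terms. One exact control variate makes such clients identical, so the limits we find come from the form of the correction.

**Contributions.** All results concern stateless clients, independent participation, exact gradients, and the linear local rules of Section 4.

1. We prove lower bounds for strongly convex, general convex and non-convex losses in high dimension. They depend on heterogeneity through $\sigma_g/\Lambda$, whatever is broadcast. With enough local steps and participants, we match them up to constants, including a constant in the strongly convex exponent. The exception is the non-convex case with summed updates and $\sigma_g^2<\Lambda^2LF$.
2. We determine, up to logarithms, how long these bounds last. The horizon is $N$ rounds when the server sees sums and $S(1-S/N)\ge \mathrm{polylog}\,N$. It is $N/S$ rounds when the server sees individual updates and broadcasts $\mathcal O(1)$ vectors.
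3. We deduce an exponential separation between the two kinds of server. At participation rate $1/2$ and $\Lambda=1$, there is a convex task that takes $\Omega(\sqrt N)$ rounds from sums and $\mathcal O(\log N)$ rounds from individual updates.

## 2 Related works

Cheng et al. (2024) improved the analysis of FedCM. With full participation and exact gradients, their non-convex rate is $\mathcal O(LF/T)$ for any heterogeneity. Methods with control variates can replace $L$ by a measure of Hessian dissimilarity (Karimireddy et al., 2020a,b; Jiang et al., 2024; Tovmasyan et al., 2026). Patel et al. (2024) observe that one such correction removes linear heterogeneity entirely. Accordingly, the general lower bounds of Arjevani and Shamir (2015) and Patel et al. (2022) have no drift term on our instances.

Other lower bounds treat specific update rules. Zaccone et al. (2025) show that FedCM remains sensitive to heterogeneity when two clients participate cyclically. Patel et al. (2026) prove a lower bound for Local SGD with a heterogeneity term that does not involve Hessian dissimilarity. That term is at most $\sigma_g^2/L$, whereas ours survives as $L\to\infty$. Charles and Konečný (2021) and Wang (2026) quantify the trade-off between bias and conditioning for fixed local updates. These results do not cover a server that learns about its clients and chooses its corrections adaptively. Appendix A credits the techniques we use.

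## 3 Preliminaries

### 3.1 Notations and Problem Formulation

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1N\sum_i f_i$, with infimum $f^*$. In each of $T$ rounds, every client participates independently with probability $q=S/N$, as in the experiments of Xu et al. Gradients are exact.

The *error* of an output $\hat x$ is $f(\hat x)-f^*$ in the convex cases and $\|\nabla f(\hat x)\|^2$ in the non-convex case. Norms are Euclidean unless marked. The symbols $\mathcal O$ and $\Omega$ hide only absolute constants.

### 3.2 FedCM Algorithm

In FedCM, a participant receives a model $x_t$ and a momentum $\Delta_t$. Starting from $x_t$, it takes $K$ steps
$$x\leftarrow x-\eta_l\big(\alpha\nabla f_i(x)+(1-\alpha)\Delta_t\big).\tag{1}$$
The server updates both vectors from the average of the endpoints. Xu et al. interpret the direction in (1) as an approximation of
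$$\nabla f_i(x)+(1-\alpha)\big(\nabla f(x_t)-\nabla f_i(x_t)\big).\tag{2}$$

## 4 Algorithm class

### 4.1 Broadcast corrections

Let $\mu$ be the strong convexity parameter, with $\mu=0$ in the general convex and non-convex cases.

**Definition ($\Lambda$-method).** In round $t$, before participation is drawn, the server broadcasts instructions and at most $p$ vectors. Let $W_t$ be their span. Each participant $i$ computes, for $k=0,\dots,K-1$,
$$x_{i,k}=w_k-\sum_{l<k}a_{kl}\,g_{i,l},\qquad g_{i,k}=\nabla f_i(x_{i,k})-\mu x_{i,k},\tag{3}$$
where $w_k\in W_t$ and the scalars satisfy
$$\sum_l|a_{kl}|\le\Lambda\Big|\sum_l a_{kl}\Big|.$$
We call $\Lambda\ge1$ the cancellation ratio. Clients retain nothing between rounds. The server learns who participated, and may use any randomized rule for its broadcasts and its output. We consider two settings.

- **Setting I (sums).** The server chooses $w_k$ and $a_{kl}$, which are the same for all participants. It receives $\sum_i g_{i,k}$ for every $k$.
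- **Setting II (individual updates).** Each participant may choose $w_k$ and $a_{kl}$ adaptively. The server receives every local history.

**Lemma 1.** FedCM is a $1$-method with $p=2$ whenever $\eta_l\alpha\mu\le1$. Moreover, take any rule with $a_{kl}\ge0$, and replace each $g_{i,l}$ by $g_{i,l}-(1-\theta)(g_{i,0}-w)$, where $w\in W_t$ and $0<\theta\le1$. The new rule has cancellation ratio at most $(2-\theta)/\theta$.

*Proof.* Unrolling (1) gives $w_k\in\mathrm{span}(x_t,\Delta_t)$ and $a_{kl}=\eta_l\alpha(1-\eta_l\alpha\mu)^{k-1-l}\ge0$. For the second claim, let $A=\sum_la_{kl}$. The new coefficients sum to $\theta A$, and their absolute values sum to at most $(2-\theta)A$. ∎

### 4.2 Discussions

Lemma 1 separates the two sides of the approximation in Section 3.2. Rule (2) has ratio at most $(2-\alpha)/\alpha$, while FedCM has ratio $1$ for every $\alpha$.

With their usual step sizes, FedAvg with any server optimizer, FedProx with a gradient solver, and MimeLite with momentum are also $1$-methods. The class excludes stored control variates and preconditioned local steps. Removing $\mu x$ in (3) treats the known curvature as weight decay, so that it cannot serve as an uncounted source of cancellation.

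## 5 Convergence analysis

**Assumption 1 (Convexity).** $f$ is $\mu$-strongly convex, with $\mu\ge0$, and has a minimizer with $\|x^*\|^2\le D$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Linear heterogeneity).** $f_i(x)=f(x)+\langle b_i,x\rangle$, with $\frac1N\sum_i\|b_i\|^2\le\sigma_g^2$.

Assumption 3 is a special case of the bounded heterogeneity assumed by Xu et al. In the non-convex case, we replace Assumption 1 by $f(0)-f^*\le F$. Write $\kappa=L/\mu$.

**Theorem 1 (Lower bounds).** There is an absolute constant $C$ with the following property. Let $N$ be even, and let $K,p,\Lambda$ be finite. Suppose that

- in Setting I, either $S=N$, or both $S(1-S/N)\ge C\log^4N$ and $T\le N/(C\log^4N)$;
- in Setting II, $T\le N/(800pS)$.

Then for every $\Lambda$-method in sufficiently high dimension, there is an instance satisfying the assumptions on which, with probability at least $1/2$, the error is as follows.

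1. **Strongly convex:** if $\kappa\ge124$ and $D\ge\sigma_g^2/\mu^2$,
$$\Omega\left(\frac{\sigma_g^2}{\Lambda^2\mu T^2}\,e^{-31T/\sqrt\kappa}\right).$$
2. **General convex:**
$$\Omega\left(\min\left\{\frac{LD}{T^2},\ \frac{\sigma_g\sqrt D}{\Lambda T}\right\}\right).$$
3. **Non-convex:**
$$\Omega\left(\min\left\{\frac{LF}{T},\frac{\sigma_g^2}{\Lambda^2T}\right\}\right)\text{ in Setting I},\qquad \Omega\left(\min\left\{\frac{LF}{T},\frac{\sigma_g^2}{\Lambda^2}\right\}\right)\text{ in Setting II}.$$

**Theorem 2 (Upper bounds).** Let $T\ge36$. Suppose that $K$ is large enough, and that either $S=N$ or $S$ is large enough. Both thresholds depend only on $L,\mu,\sigma_g,D,F,\Lambda,T$. Then a $\Lambda$-method with $p=2$ has the following error with probability at least $3/4$.

1. **Strongly convex:** $\mathcal O\big(\frac{\sigma_g^2}{\Lambda^2\mu T^2}e^{-T/(2\sqrt\kappa)}\big)$.
2. **General convex:** $\mathcal O\big(\min\{LD/T^2,\ \sigma_g\sqrt D/(\Lambda T)\}\big)$.
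3. **Non-convex:** $\mathcal O(LF/T)$ in Setting I, and $\mathcal O(\min\{LF/T,\ \sigma_g^2/\Lambda^2\})$ in Setting II.

**Theorem 3 (The horizons are sharp).** Let $N\ge2$. In each of the three cases and for every $\epsilon>0$, there is a $1$-method using the local loop (1), with $K$ large enough, that reaches error $\epsilon$ with probability at least $3/4$ within

- $16N$ rounds in Setting I, provided $S(1-S/N)\ge1+\ln N$;
- $\mathcal O(\frac NS\log N)$ rounds in Setting II.

The proofs are in Appendix B.

The bounds in Theorem 1 contain neither $K$ nor $S$, so they do not come from limited computation or sampling noise. By contrast, the error of an exact control variate on these instances tends to zero as $K$ and $S$ grow.

The theorems also clarify the role of $\alpha$. Rule (2) replaces $\sigma_g$ by $\alpha\sigma_g$. Within the stated horizons, no choice of $\alpha$ or $\Delta_t$ lets rule (1) beat the bound with the full $\sigma_g$. In particular, when $\sigma_g^2\ge LF$, the rate $LF/T$ of Cheng et al. is optimal among $1$-methods in Setting I, even for two clients that differ by a linear term.

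Finally, the horizon depends strongly on what the server sees. Take the general convex case with $S=N/2$, $\Lambda=1$, $L\ge\sigma_gN/\sqrt D$, and target error $\sigma_g\sqrt{D/N}$. By Theorem 1, Setting I needs $\Omega(\sqrt N)$ rounds, however many vectors are broadcast. By Theorem 3, Setting II needs only $\mathcal O(\log N)$.

## 6 Conclusion

For stateless clients with linear local rules, the worst-case effect of linear heterogeneity is governed by how much a client cancels its own gradients. Under the conditions of Theorem 1, a broadcast can replace this cancellation only after about $N$ rounds of summed updates, or about $N/S$ rounds of individual updates with a constant-size broadcast. The non-convex rate in Setting I remains open when $\sigma_g^2<\Lambda^2LF$. So does the extension to preconditioned local steps.

## A Additional related works

**Chains.** Functions that reveal one direction at a time are classical (Nesterov, 2004). Random directions and flat regions are used as in Woodworth and Srebro (2016) and Carmon et al. (2020). Our non-convex function uses a smooth indicator like that of Arjevani et al. (2023). The new ingredient is a gate through which a client's own drift disconnects the chain.

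**Information in sums.** The entropy step of Lemma 2 is the coin-weighing bound of Erdős and Rényi (1963). It protects an average client, and the rest of that proof extends the protection to every client. Lemma 3 follows the sign-rank counting of Alon et al. (1985). Recovering individuals from many sums, as in Theorem 3, is a known attack on secure aggregation (Lam et al., 2021; So et al., 2023).

**Proximal averaging.** The convex method in Theorem 2 combines a partial control variate with the accelerated proximal averaging of Yu (2013).

## B Proofs

### B.1 Preliminary lemmas

Group the clients into $N/2$ pairs. For pair $a$, define $\chi_a\in\{-1,0,1\}^T$ as the participation indicator of its first member minus that of its second. Let $\xi_a$ be independent fair bits, and put $Y=\sum_a\xi_a\chi_a$.

**Lemma 2.** Assume the Setting I condition of Theorem 1. With probability at least $0.9$ over participation, the following holds for every $a$: the laws of $Y$ given $\xi_a=0$ and given $\xi_a=1$ have total variation distance at most $1/2$.

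*Proof.* If $S=N$, then $Y=0$. Otherwise, since extra rounds can only increase the distance, take $T=\lceil N/(C\log^4N)\rceil$. The entries of the $\chi_a$ are independent, symmetric, and nonzero with probability $2q(1-q)\le1/2$. So the number $|\chi_a|$ of nonzero entries is binomial, with some mean $\lambda$ and variance $\varsigma^2\ge Tq(1-q)\ge1$.

Let $g=\lceil\log_2(10N)\rceil$ and $\nu=\lfloor(N/2-1)/g\rfloor$. For a group of $\nu$ pairs, let $Z$ be their contribution to $Y$. Let $d(\chi)$ be the total variation distance between $Z$ and $Z+\chi$, with participation fixed.

The function $d$ is even and subadditive. Its expectation over the group's participation is invariant under permutations and sign changes of the rounds. On $\{-1,0,1\}^T$, this expectation therefore has the form $\bar d(|\chi|)$. Taking vectors with disjoint supports gives, for $k+k'\le T$,
$$|\bar d(k+k')-\bar d(k)|\le\bar d(k')\le\bar d(k)+\bar d(k+k').\tag{4}$$

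*An average bound.* Add one more pair $a$ to the group. Given participation, the sum over these $\nu+1$ pairs has entropy at most $T\ln(N+1)$. The bits are independent, so their mutual informations with the sum add up to at most this entropy. By exchangeability and Pinsker's inequality,
$$\mathbb E\,\bar d(|\chi_a|)\le\delta:=\sqrt{\frac{2T\ln(N+1)}{\nu+1}}=\mathcal O\Big(\frac1{\sqrt C\log N}\Big).$$

*A bound for every weight.* Let $J$ be the set of integers within $\varsigma$ of $\lambda$. Since $\varsigma\ge1$, we have $J\subset[0,T]$, and each point of $J$ has binomial probability $\Omega(1/\varsigma)$ by Stirling's formula. So the average of $\bar d$ over $J$ is $\mathcal O(\delta)$.

For an integer $1\le k'\le\varsigma$, at least $\varsigma/2$ integers $k$ satisfy $k,k+k'\in J$. Averaging the right inequality of (4) over them gives $\bar d(k')=\mathcal O(\delta)$. Now start at the minimizer of $\bar d$ on $J$ and move in steps of length at most $\varsigma$. The left inequality gives
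$$\bar d(k)=\mathcal O\big(\delta(1+|k-\lambda|/\varsigma)\big).$$
By Bernstein's inequality, with probability at least $0.95$ all $|\chi_a|$ lie within $\mathcal O(\varsigma\log N)$ of $\lambda$. For large $C$, this gives $\bar d(|\chi_a|)\le1/4$ for all $a$.

*A bound for every pair.* Fix $a$ and a value of $\chi_a$ with $\bar d(|\chi_a|)\le1/4$. Form $g$ disjoint groups from the other pairs. By Markov's inequality, each group independently has $d(\chi_a)\le1/2$ with probability at least $1/2$. One such group suffices, because adding the remaining independent terms cannot increase the distance. A union bound over $a$ costs $(N/2)2^{-g}\le0.05$. ∎

A *key* is a uniformly random element of $\{\pm m^{-1/2}\}^m$. A subspace $W\subset\mathbb R^m$ *exposes* a key $s$ if some $w\in W$ has $w_rs_r\ge0$ for fewer than $m/8$ coordinates $r$. It exposes $s$ exactly when it exposes $-s$.

We use Warren's theorem in the following form (Warren, 1968; Alon, 1995): $M$ real polynomials of degree at most $e$ in $\ell\le M$ variables have at most $(8\mathrm e\,eM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$. Here $\mathrm e$ is Euler's number.

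**Lemma 3.** Take $N/2$ independent keys. With probability tending to $1$ as $m\to\infty$, every subspace of dimension at most $p$ exposes fewer than $100p$ of them.

*Proof.* Fix $k=100p$ of the keys, and let $m\ge k$. If one subspace exposes them all, the witnesses form a $k\times m$ matrix of rank at most $p$. Its entries are quadratic polynomials in $2pm$ variables, so there are at most $(800\mathrm e)^{2pm}\le \exp(16pm)$ possible sign patterns.

For a fixed pattern, Hoeffding's inequality bounds by $\exp(-km/4)=\exp(-25pm)$ the probability that fewer than $km/8$ entries satisfy $w_rs_r\ge0$. Take a union bound over the patterns and the at most $N^k$ choices of keys. ∎

### B.2 Gated chains

Write $x=(z_1,\dots,z_n,y_1,\dots,y_n)$, with blocks in $\mathbb R^m$ and $n>T$. We call the $y_j$ *gates*. Draw independent directions $v_j$, distributed as keys, and put $u_j=\langle v_j,z_j\rangle$.

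Fix $0<\varepsilon\le1/5$ and $C_1,\dots,C_n>0$, all independent of $m$. A function $h$ determined by the directions is a *gated chain* if there are functions $h^1,\dots,h^T$ with the following properties.

**(G1)** Everywhere, $\|\nabla_{z_j}h\|\le C_j$ and $\|\nabla_{y_j}h\|_\infty\le C_j/\sqrt m$.

**(G2)** $h^t$ is the sum of three parts:

- a function of $(z_j,y_j)_{j\le t}$ determined by $v_1,\dots,v_t$;
- fixed radial functions of the individual blocks $z_j$, $j>t$;
- fixed functions of the individual coordinates of $y_j$, $j>t$.

**(G3)** $\nabla h(x)=\nabla h^t(x)$ whenever, for some $B\ge0$,

- $|u_t|\le\varepsilon\|z_t\|+2C_tB$;
- $|u_j|\le\varepsilon\|z_j\|$ for all $j>t$;
- at least $m/8$ coordinates of $y_{t+1}$ have magnitude at least $49C_{t+1}B/\sqrt m$.

For each pair and each gate, draw an independent key $s$. Give $s$ to the first member of the pair and $-s$ to the second. Let $s_{i,j}$ be the key of client $i$ at gate $j$. Let $b_i$ have zero $z$-blocks and $y_j$-block $50\Lambda C_js_{i,j}$. Set
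$$f_i(x)=h(x)+\frac\mu2\|x\|^2+\langle b_i,x\rangle.\tag{5}$$
Then $\sum_ib_i=0$ and $g_{i,k}=\nabla h(x_{i,k})+b_i$.

In Setting II we also allow a *shared gate*. Here all the $y_j$ are the same block, each client has one key, all $C_j$ are equal, and (G2) places no condition on that block.

**Lemma 4.** Assume the conditions of Theorem 1, and let $m$ be large. With probability at least $1/2$, the output of a $\Lambda$-method on (5) satisfies
$$|u_j|\le\varepsilon\|z_j\|\quad\text{for all }j>T.\tag{6}$$

*Proof.* Consider the *ideal run*, in which round $t$ uses $h^t$ in place of $h$. Let $W_{T+1}$ be the span of its output. For a block $z$, write $W_t[z]$ for the projection of $W_t$ onto that block. We show that two events are likely in the ideal run.

(a) For $t\le T+1$ and $j\ge t$, the projection of $v_j$ onto $W_t[z_j]$ has norm at most $\varepsilon$.

(b) For $t\le T$, the subspace $W_t[y_{t+1}]$ exposes no key $s_{i,t+1}$ of a participant in round $t$.

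*Event (a).* By (G2), $W_t$ is independent of $v_j$ for $j\ge t$. Each squared projection has mean at most $p/m$. So (a) has probability $1-o(1)$ as $m\to\infty$.

*Event (b) in Setting II.* On the event of Lemma 3, applied to every gate, fewer than $200p$ clients are exposed in each round. Participation is drawn after $W_t$ is chosen. So (b) fails with probability at most $200pqT+o(1)\le1/4+o(1)$.

*Event (b) in Setting I.* Fix a participation record satisfying Lemma 2, and reveal it to the server. Also reveal, for every gate coordinate and every round, how many participants have a positive key entry. For each coordinate, this is equivalent to one independent copy of $Y$.

In round $t$, a coordinate of a gate $j>t$ evolves on its own, by (G2). All participants use the same coefficients, so its trajectory depends on the client only through the sign of one key entry. The summed gradients in that coordinate are therefore determined by the broadcast and the revealed counts. By induction, $W_t$ is determined by the revealed data, the server's randomness, and the directions and keys with index less than $t$.

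Condition on all of these, and fix a client. Its key entries at gate $t+1$ are still independent across coordinates. Let $\beta_r$ be the smaller of the two posterior probabilities at coordinate $r$. As functions of the counts, the $\beta_r$ are i.i.d. Their mean is the Bayes error, which is at least $1/4$ by Lemma 2. Hence $\sum_r\beta_r\ge m/5$ with probability $1-o(1)$.

In that case, for a fixed sign pattern of $w$, Hoeffding's inequality bounds by $\exp(-m/100)$ the probability that fewer than $m/8$ coordinates satisfy $w_rs_r\ge0$. By Warren's theorem, $W_t[y_{t+1}]$ has only polynomially many sign patterns in $m$. A union bound over patterns, clients and rounds shows that (b) fails with probability at most $0.1+o(1)$ overall.

*The two runs agree.* Assume (a) and (b), and suppose the real and ideal runs agree before query $k$ of a participant in round $t$. Put $A=\sum_la_{kl}$ and $B=\sum_l|a_{kl}|\le\Lambda|A|$. We check the three conditions of (G3).

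By (G1), $z_t$ lies within $C_tB$ of $W_t[z_t]$. Event (a) then gives $|u_t|\le\varepsilon\|z_t\|+(1+\varepsilon)C_tB$.

For $j>t$, each earlier gradient in this round has $z_j$-block parallel to that of its query point. So $z_j\in W_t[z_j]$ by induction, and $|u_j|\le\varepsilon\|z_j\|$.

Finally, by (G1),
$$y_{t+1}=w-50\Lambda C_{t+1}A\,s_{i,t+1}+e,\qquad w\in W_t[y_{t+1}],\quad\|e\|_\infty\le C_{t+1}B/\sqrt m.$$
Apply (b) to $-Aw$. On at least $m/8$ coordinates, the first two terms do not have opposite signs. These coordinates have magnitude at least $49C_{t+1}B/\sqrt m$.

So the query has the same answer in both runs. The outputs coincide, and (a) with $t=T+1$ gives (6). ∎

### B.3 Proof of Theorem 1

In each case, we construct a gated chain on which (6) forces a large error. Averaging over directions and keys then gives a fixed hard instance.

We work at unit scale and finally replace $f_i(x)$ by $\beta\omega^2f_i(x/\omega)$. This multiplies curvatures by $\beta$, distances by $\omega$, gradients by $\beta\omega$, and values by $\beta\omega^2$. It preserves the class of $\Lambda$-methods.

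**A convex gated chain.** For $c>0$, define the Huber functions
$$H_c(z)=\max_{\|a\|\le1}\Big\{\langle a,z\rangle-\frac c2\|a\|^2\Big\},\qquad G_c(y)=\max_{\|a\|_\infty\le m^{-1/2}}\Big\{\langle a,y\rangle-\frac c2\|a\|^2\Big\}.$$
Both are convex, nonnegative, zero at the origin, $1$-Lipschitz and $(1/c)$-smooth. The first is radial and the second is separable. They satisfy
$$\|z\|-\frac c2\le H_c(z)\le\|z\|,\qquad G_c(y)\ge\frac{\|y\|_1}{\sqrt m}-\frac c2.$$

Take $c_1\ge\dots\ge c_n>0$ with $c_{j-1}\le3c_j$. Let $u_0$ be a constant and $z_0=0$. Define $h=\sum_{j=1}^n\ell_j$, where
$$\Gamma_j=G_{c_j}(y_j)+\varepsilon H_{c_j}(z_{j-1})+\varepsilon H_{c_j}(z_j),$$
$$\ell_j=\max_{0\le\tau\le c_j}\Big\{\tau(u_{j-1}-u_j-c_j)+(c_j-\tau)\Gamma_j-\frac{\tau^2}2\Big\}.\tag{7}$$

Each link $\ell_j$ is a maximum of convex functions. The maximizer $\tau_j$ is $e_j:=u_{j-1}-u_j-c_j-\Gamma_j$ clipped to $[0,c_j]$, and
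$$\nabla\ell_j=\tau_j\nabla(u_{j-1}-u_j)+(c_j-\tau_j)\nabla\Gamma_j.$$
This gives (G1) with $C_j=2c_j$, and hence $\|b_i\|=100\Lambda(\sum_jc_j^2)^{1/2}$.

Since $\|\nabla e_j\|^2\le2(1+\varepsilon)^2+1\le4$ and $\Gamma_j$ is $(1/c_j)$-smooth, each link is $5$-smooth. Links of equal parity use disjoint blocks, so $h$ is $10$-smooth.

Let $h^t=\sum_{j\le t}\ell_j+\sum_{j>t}c_j\Gamma_j$, which satisfies (G2). Under the conditions of (G3), we have $e_j\le(\varepsilon-1)c_j<0$ for $j>t+1$. Also,
$$e_{t+1}\le\Big(\varepsilon-\frac12\Big)c_{t+1}+\Big(6-\frac{49}8\Big)C_{t+1}B<0.$$
Thus $\tau_j=0$ for all $j>t$, which proves (G3).

**General convex case.** Take $n=T+1$, $c_j=1$, $u_0=2n$ and $\varepsilon=1/(64n)$. At a point satisfying (6), we have $\Gamma_n\ge u_n-\varepsilon/2$. Choosing $\tau=1/2$ in every link gives
$$h\ge\frac{2n-u_n}2-\frac{5n}8+\frac{\Gamma_n}2\ge\frac{3n}8-\frac\varepsilon4.$$
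At $z_j=2nv_j$, $y_j=0$, we have $h=\sum_j\Gamma_j\le4\varepsilon n^2=n/16$. So (6) forces error at least $n/4$.

Each link is nondecreasing in $\Gamma_j$ and in $(u_{j-1}-u_j)_+$. Neither quantity increases if we set every $y_j$ to zero and replace every $z_j$ by $\bar u_jv_j$, where $\bar u_j$ is $u_j$ clipped to $[0,2n]$. Hence some minimizer has squared norm at most $4n^3$.

Rescale with
$$\omega=\frac{\sqrt D}{2n^{3/2}},\qquad\beta=\min\Big\{\frac L{10},\frac{\sigma_gn}{50\Lambda\sqrt D}\Big\}.$$
The assumptions hold, and the error is at least
$$\frac{\beta D}{16n^2}=\min\Big\{\frac{LD}{160n^2},\frac{\sigma_g\sqrt D}{800\Lambda n}\Big\}.$$

**Strongly convex case.** Let $\nu=\min\{T+1,\lfloor\sqrt{\kappa/31}\rfloor\}\ge2$ and $\rho=1-1/\nu$. Take
$$n=T+\nu,\qquad c_j=\rho^j-\rho^{n+1},\qquad u_0=3\nu,\qquad\varepsilon=\frac1{6\nu},$$
and use the coefficient $\mu_0=1/(3\nu^2)$ in (5). With $c_{n+1}=0$, we have $c_{j-1}-c_j\le2(c_j-c_{j+1})\le2c_j$, as required.

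Let $x^*$ have $z_j=3\nu\rho^jv_j$ and $y_j=0$. There $u_{j-1}-u_j=3\rho^{j-1}$ and $\Gamma_j\le\rho^{j-1}$, so $\tau_j=c_j$. The gate gradients vanish, and
$$\nabla_{z_j}f(x^*)=(c_{j+1}-c_j+3\nu\rho^j\mu_0)v_j=0.$$
Thus $x^*$ is the minimizer, and $\|x^*\|^2\le9\nu^3$.

Condition (6) implies $\|z_j-av_j\|^2\ge(1-\varepsilon^2)a^2$ for $j>T$ and any scalar $a$. Since $\rho^\nu\ge1/4$, the error is at least
$$\frac{\mu_0}2(1-\varepsilon^2)\sum_{j=T+1}^n9\nu^2\rho^{2j}\ge\nu\,16^{-1-T/\nu}.$$

Rescale with $\beta=3\nu^2\mu$ and $\beta\omega=\sigma_g/(100\Lambda\sqrt\nu)$. The smoothness is at most $31\nu^2\mu\le L$. The heterogeneity is at most $\sigma_g$, because $\sum_jc_j^2\le\nu$. The minimizer has squared norm at most $\sigma_g^2/\mu^2$. The error is at least
$$\frac{\sigma_g^2}{3\cdot10^4\,\Lambda^2\mu\nu^2}\,16^{-1-T/\nu}.$$
The claim follows from $\nu\le2T$ and $T/\nu\le1+2\sqrt{31}\,T/\sqrt\kappa$.

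**Non-convex case.** Take $n=T+1$ and $\varepsilon=1/5$. Use separate gates in Setting I and a shared gate in Setting II. Let $\varphi(a)=\exp(-1/a)$ for $a>0$ and $\varphi(a)=0$ otherwise. Put $\tilde u_j=u_j-\varepsilon H_1(z_j)$, and
$$P(y)=\frac1m\sum_r\ln\cosh(\sqrt m\,y_r),\qquad Q(y)=\|\nabla P(y)\|^2=\frac1m\sum_r\tanh^2(\sqrt m\,y_r),$$
where $r$ ranges over the coordinates of one gate. For absolute constants $\delta,\gamma\in(0,1]$ chosen below, define
$$E_j=\varphi\big(1-10Q(y_j)\big)\ \varphi\Big(1-\sum_{l<j}(4-\tilde u_l)_+^2\Big)\ \varphi(3-\tilde u_j),$$
$$h=\sum_{j=1}^n\big[\gamma H_1(z_j)-\varphi(\tilde u_j-1)+\delta E_j\big]+\sum_{\text{distinct gates }y}P(y).$$
We have $h(0)\le1$ and $h\ge-n$, so $h(0)-\inf h\le2n$.

*Smoothness.* Each factor of $E_j$ is bounded and has a bounded, Lipschitz gradient, with absolute constants. For the middle factor, this holds because $w\mapsto\varphi(1-\|w\|^2)$ is smooth, radial and supported in the unit ball.

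If $E_j>0$, then $\tilde u_j<3$, so $E_l=0$ for all $l>j$. A nonnegative differentiable function has zero gradient where it vanishes. Hence at most one $\nabla E_j$ is nonzero at any point, and $\sum_jE_j$ is $\mathcal O(1)$-smooth. The other terms act on single blocks. So $h$ is $L_0$-smooth and satisfies (G1) with $C_j=C_0$, for absolute constants $L_0$ and $C_0$.

*Gating.* Obtain $h^t$ by deleting $\varphi(\tilde u_j-1)$ and $E_j$ for $j>t$. Then (G2) holds.

Under the conditions of (G3), $\tilde u_j\le0.1$ for $j>t$. So all deleted terms except possibly $E_{t+1}$ vanish near $x$. If $C_0B\le1$, then $\tilde u_t\le2.1$, and the middle factor of $E_{t+1}$ vanishes near $x$. If $C_0B>1$, then $Q(y_{t+1})\ge\tanh^2(49)/8>1/10$, and the first factor does. This proves (G3).

*The gradient is large.* Assume (6), so that $\tilde u_n<4$. Let $j$ be the first index with $\tilde u_j<4$.

Since $|\partial_rQ|\le2|\partial_rP|$, a small enough $\delta$ ensures $\|\nabla_{y_j}h\|^2\ge Q(y_j)/4$. So we are done unless $Q(y_j)\le1/20$. In that case, write
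$$\nabla_{z_j}h=(\gamma+\varepsilon\pi)\nabla H_1(z_j)-\pi v_j,$$
where
$$\pi=\varphi'(\tilde u_j-1)+\delta\varphi\big(1-10Q(y_j)\big)\varphi(1)\varphi'(3-\tilde u_j)-\delta\sum_{l>j}\frac{\partial E_l}{\partial\tilde u_j}.$$
The last sum is zero for $\tilde u_j\le3$ and is $\mathcal O(1)$ otherwise. Since $\varphi'$ is bounded below by a positive constant on $[2,3]$, a small enough $\delta$ gives
$$\pi\ge\pi_0(\tilde u_j),\qquad\pi_0(u):=\tfrac12\varphi'(u-1)+\delta\varphi(\tfrac12)\varphi(1)\varphi'(3-u)>0.$$

Set $\gamma=0.4\min_{[-20,4]}\pi_0$. If $\|z_j\|\le16$, then $\tilde u_j\ge-20$, and $\|\nabla_{z_j}h\|\ge0.8\pi-\gamma\ge\gamma$. Otherwise, $\nabla H_1(z_j)$ is a unit vector whose inner product with $v_j$ is at most $4/16+\varepsilon<1/2$. Then $\|\nabla_{z_j}h\|^2\ge3\gamma^2/4$. In all cases, $\|\nabla h\|=\Omega(1)$.

*Scaling.* Take $\beta=L/L_0$ and
$$(\beta\omega)^2=\min\Big\{\frac{\beta F}{2n},\frac{\sigma_g^2}{\|b_i\|^2}\Big\}.$$
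The assumptions hold, and the error is $\Omega((\beta\omega)^2)$. At unit scale, $\|b_i\|^2$ is $\mathcal O(\Lambda^2n)$ with separate gates and $\mathcal O(\Lambda^2)$ with a shared gate. This gives both bounds. ∎

### B.4 Proof of Theorem 2

We first assume exact population averages and exact local solves, and remove these assumptions at the end.

**Reducing heterogeneity.** Let $\theta=2/(\Lambda+1)$. One round gives $\nabla f(0)$. In later rounds, each client first queries the origin and then uses
$$\nabla f_i(x)-(1-\theta)\big(\nabla f_i(0)-\nabla f(0)\big)=\nabla f(x)+\theta b_i.$$
By Lemma 1, a rule with nonnegative coefficients becomes a $\Lambda$-method. It therefore suffices to give such rules for heterogeneity $\sigma=\theta\sigma_g$. Below, $f_i$ and $b_i$ refer to this corrected problem.

**General convex case.** For $\lambda>0$, let $p_i(w)$ minimize $f_i(x)+\|x-w\|^2/(2\lambda)$. Gradient descent from $w$ with step $(L+1/\lambda)^{-1}$ converges to $p_i(w)$ and has nonnegative coefficients in (3).

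Let $\bar p(w)$ be the average of the minimizers, and $\Phi(w)$ the average of the minimum values. As an average of Moreau envelopes, $\Phi$ is convex and $(1/\lambda)$-smooth, with $\nabla\Phi(w)=(w-\bar p(w))/\lambda$. Also $\Phi(x^*)\le f^*$. By convexity and $\sum_ib_i=0$,
$$\Phi(w)\ge f(\bar p)+\frac1N\sum_i\Big[\langle b_i,p_i-w\rangle+\frac{\|p_i-w\|^2}{2\lambda}\Big]\ge f(\bar p)-\frac{\lambda\sigma^2}2.$$

Suppose $x^*$ lies in a known ball of radius $R$. Run $k-1$ steps of accelerated projected gradient descent on $\Phi$ from its center. This comes within $2R^2/(\lambda k^2)$ of the minimum over the ball (Beck and Teboulle, 2009, Theorem 4.4). One more round computes $\bar p$. With $\lambda=2R/(\sigma k)$, these $k\ge2$ rounds give
$$f(\bar p)-f^*\le2\sigma R/k.\tag{8}$$
Take $R=\sqrt D$ and $k=T-1$. The other rate, $LD/T^2$, is attained by accelerated gradient descent on $f$.

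**Strongly convex case.** Each client's minimizer lies within $\|b_i\|/\mu$ of $x^*$. So one round of local minimization locates $x^*$ within distance $\sigma/\mu$.

For $s=0,1,\dots$, apply (8) with $R_s=2^{-s}\sigma/\mu$ and $k=16\cdot2^s$. Stage $s$ has error at most $\mu R_s^2/8$, so its output is within $R_{s+1}$ of $x^*$. Using at most $T/2$ rounds in total, we reach error $\mathcal O(\sigma^2/(\mu T^2))$.

Spend the remaining rounds on accelerated gradient descent on $f$. In $k$ steps, it multiplies the error by at most $2e^{-k/\sqrt\kappa}$ (Nesterov, 2004, Section 2.2).

**Non-convex case.** Gradient descent on $f$ gives $\mathcal O(LF/T)$.

In Setting II, also consider a uniformly chosen participant. It has $\|b_i\|\le4\sigma$ with probability at least $15/16$. Its corrected steps of size $1/L$ satisfy
$$f(x_{k+1})\le f(x_k)-\frac{\|\nabla f(x_k)\|^2-\|b_i\|^2}{2L}.$$
So some iterate has $\|\nabla f\|^2=\mathcal O(LF/K+\sigma^2)$. The iterate with the smallest corrected gradient satisfies the same bound, and the server outputs it.

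**Finite $K$ and $S$.** The server iterates above are finite compositions of Lipschitz maps, with constants depending only on the listed parameters. Each averaged reply is Lipschitz in $b_i$, in the broadcast point, and in the estimate of $\nabla f(0)$.

Hence cohort averages converge in probability to population averages as $S\to\infty$, and they are exact when $S=N$. The local solves converge geometrically as $K\to\infty$. Both limits are uniform over instances. For large enough $K$ and $S$, the bounds therefore hold up to a constant factor with probability at least $3/4$. ∎

### B.5 Proof of Theorem 3

Suppose the server repeats one deterministic local program until it can determine every client's reply. In Setting II, this takes $\mathcal O(q^{-1}\log N)$ rounds in expectation.

In Setting I, it suffices that the participation vectors span $\mathbb R^N$, because the replies then solve a linear system. Let $\bar q=\min\{q,1-q\}$. In a subspace of codimension $j$, some $j$ coordinates are determined by the others. A new participation vector therefore lies in it with probability at most $(1-\bar q)^j$; this is the argument of Odlyzko (1988). The expected number of rounds is at most
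$$\sum_{j=1}^N\frac1{1-(1-\bar q)^j}\le\sum_{j=1}^N\Big(1+\frac1{\bar qj}\Big)\le N+\frac{1+\ln N}{\bar q}\le2N.$$

Use this procedure twice. The first program evaluates $\nabla f_i(0)$, which determines every $b_i$. The second runs (1) from the origin with $\alpha=1/2$, $\eta_l=2/L$ and $\Delta_t=-b_1$.

Client $1$ then performs exact gradient descent on $f$, and the server recovers its trajectory. For large $K$, the server obtains error at most $\epsilon$ from the last iterate in the convex cases, and from the iterate with the smallest gradient in the non-convex case. Markov's inequality gives the stated round counts with probability at least $3/4$. ∎
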